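# Multiobjective optimization: a classification of the stable inertial dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which inertial gradient dynamics for multi-objective optimization remain stable under small friction. The force is chosen in the convex hull of the gradients, as a function of the gradients and of the velocity. In large or infinite dimension, such a dynamic is stable if and only if it dissipates one fixed weighted sum of the energies. Otherwise it has periodic orbits on strongly convex problems and, in infinite dimension, it fails under Nesterov's damping even when started at rest. It follows that every stable continuous dynamic minimizes a fixed scalarization, and that exactly one dynamic never degrades an objective from its starting value.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and let $F=(f_1,\dots,f_q)$, $q\ge2$, be a family of smooth convex objective functions on $\mathcal H$. We study the inertial systems
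$$
({\rm IMOG})_\Phi\qquad m\ddot u(t)+\gamma(t)\dot u(t)+\Phi\big(\nabla F(u(t)),\dot u(t)\big)\ni0 .
$$
Here $m>0$ is the mass and $\gamma\ge0$ is the friction. The *force law* $\Phi$ receives the gradients $G=(g_1,\dots,g_q)$ and the velocity $v$, and selects a force in the convex hull $\operatorname{co}G$. Inertia accelerates convergence when the friction is small, as with the choice $\gamma(t)=\alpha/t$ of Su, Boyd and Candès [14]. We therefore ask which laws tolerate small friction. Two laws dominate the literature.

a) The first is the element of minimal norm, $\Phi_0(G)=\operatorname{proj}_{\operatorname{co}G}(0)$, which governs multi-objective steepest descent [2, 7]. Attouch and Garrigos [1] introduced the corresponding inertial system (IMOG). For $L$-Lipschitz gradients and $\gamma^2>mL$, they proved that bounded trajectories converge weakly to weak Pareto optima. Under the same condition, a trajectory released at rest never degrades an objective from its starting value. They proposed the passage to $\gamma(t)=\alpha/t$ as the next step.

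b) The second is due to Sonntag and Peitz [12, 13]. Their system amounts to the discontinuous law
$$
\Phi_{\max}(G,v)=\operatorname*{argmax}_{g\in\operatorname{co}G}\ \langle g,v\rangle .
$$
They obtain convergence for every constant $\gamma>0$, and the rate $\mathcal O(1/t^2)$ for $m=1$, $\gamma(t)=\alpha/t$, $\alpha\ge3$; see also Yin [16]. Luo, Tang and Yang [11] identified this system as the continuous limit of the accelerated algorithm of Tanabe, Fukuda and Yamashita [15]. Jiang and Luo [10] review the subsequent variants.

These works give sufficient conditions for particular laws. We give a necessary and sufficient condition for a general law. A law is stable for every friction if and only if there are weights $\lambda_i\ge0$ with sum $1$, **independent of the problem and of the state**, such that
$$
\langle\Phi(G,v),v\rangle\ \ge\ \sum_i\lambda_i\langle g_i,v\rangle\qquad\text{for all }G,v. \tag{1.1}
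$$
Thus every stable dynamic is the heavy ball for one weighted sum, plus a force which never does positive work. This has three consequences.

- A stable law that is continuous at zero velocity sends all trajectories to the minimizer of that weighted sum. So dry friction is needed to stop at any other Pareto optimum.
- The improvement property of [1] holds for every friction only when $\Phi=\Phi_{\max}$.
- Among laws that see the gradients only through their convex hull, $\Phi_{\max}$ is the only one that is stable for any number of objectives.

The closest rigidity result we know is that of Boudou, Le Bars, Gupta and Bellet [5]: only positively affine aggregation rules preserve the monotonicity of gradients. It concerns rules that ignore the velocity. With dependence on the velocity, many nonlinear laws are stable, and the problem is to separate them from the others.

Our separation argument is modelled on the derivation of the Clausius inequality by Feinberg and Lavine [6]. We also prescribe a trajectory first and interpolate the objectives afterwards, as Goujaud, Taylor and Dieuleveut [9] do for the discrete heavy ball. The main work is to make an arbitrary finite list of states occur along one exact trajectory of a strongly convex problem, with negligible work done in between.

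In section 2 we define the force laws and express the failure of (1.1) through finitely many states. In section 3 we build trajectories that visit these states and gain energy. In section 4 we prove the classification and its consequences.

## 2. Pareto optimality and force laws

Let $\mathcal S^q$ be the unit simplex of $\mathbb R^q$, and let $\mathbf 1=(1,\dots,1)$. We write $G\lambda=\sum_i\lambda_ig_i$ and $f_\lambda=\sum_i\lambda_if_i$. Let $\mathcal F_{\mu,L}$ be the set of families of $q$ functions that are $\mu$-strongly convex with $L$-Lipschitz gradients. Let $\mathcal F$ be the union of these sets over $0<\mu\le L$.

A point is a *Pareto optimum* if no objective can be decreased without increasing another. For $F\in\mathcal F_{\mu,L}$, the Pareto set $\mathcal P$ consists of the minimizers of the functions $f_\lambda$, $\lambda\in\mathcal S^q$. Hence it is compact, and
$$
\mu\operatorname{dist}(u,\mathcal P)\le\|\Phi_0(\nabla F(u))\|\le L\operatorname{dist}(u,\mathcal P). \tag{2.1}
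$$

A *force law* is a map $\Phi:\mathcal H^q\times\mathcal H\rightrightarrows\mathcal H$ such that:

- **(L1)** $\Phi(G,v)$ is a nonempty convex subset of $\operatorname{co}G$;
- **(L2)** the graph of $\Phi$ is closed;
- **(L3)** $\langle\phi,v\rangle$ takes the same value $\pi(G,v)$ for all $\phi\in\Phi(G,v)$.

Every continuous selection of $\operatorname{co}G$ is a force law, and so is $\Phi_{\max}$. No symmetry or homogeneity is assumed. By compactness of $\mathcal S^q$, a force law is upper semicontinuous and $\pi$ is continuous.

A *trajectory* is a curve with locally Lipschitz velocity that satisfies $({\rm IMOG})_\Phi$ almost everywhere on an interval starting at $t_0$. It is *global* if this interval is $[t_0,+\infty[$, and *released at rest* if $\dot u(t_0)=0$. Along a trajectory, the energies $\mathcal E_i=f_i(u)+\frac m2\|\dot u\|^2$ satisfy
$$
\dot{\mathcal E}_i=a_i(\nabla F(u),\dot u)-\gamma\|\dot u\|^2,\qquad a_i(G,v):=\langle g_i,v\rangle-\pi(G,v). \tag{2.2}
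$$
The vector $a=(a_i)_i$ vanishes when all the $g_i$ coincide. The weights satisfying (1.1) form the set
$$
\Lambda(\Phi):=\{\lambda\in\mathcal S^q:\ \langle\lambda,a(G,v)\rangle\le0\ \text{ for all }(G,v)\}.
$$

**Lemma 2.1.** *If $\Lambda(\Phi)=\emptyset$, there are $2\le N\le q$, states $(G^k,v^k)$ with $v^k\ne0$, and numbers $\tau_k>0$ such that $\sum_{k=1}^N\tau_k\,a(G^k,v^k)=\mathbf 1$.*

*Proof.* Suppose that $\mathbf 1$ is not in the convex cone generated by the vectors $a(G,v)$. Then some $\lambda\neq0$ satisfies $\langle\lambda,a(G,v)\rangle\le0\le\langle\lambda,\mathbf 1\rangle$ for all $(G,v)$. Take $\|v\|=1$, $g_j=-v$, and $g_i=0$ for $i\ne j$. Then $\pi(G,v)\le0$, and we obtain $\lambda_j\ge-\pi(G,v)\langle\lambda,\mathbf 1\rangle\ge0$. So a multiple of $\lambda$ lies in $\Lambda(\Phi)$, a contradiction.

Carathéodory's theorem for cones gives $N\le q$. States with $v=0$ contribute nothing, and if $N=1$ we split the single term in two. ∎

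## 3. Existence of trajectories that gain energy

Throughout this section $\dim\mathcal H\ge q^2+6q+2$. We fix $2\le N\le q$, states $(G^k,v^k)$ with $v^k\ne0$, and numbers $\tau_k>0$. We set
$$
a^*=\sum_{k=1}^N\tau_k\,a(G^k,v^k).
$$

**Theorem 3.1.**

**(a)** *For every $\delta>0$ there are $\varepsilon>0$, a constant friction $\gamma>0$, a problem $F\in\mathcal F$ and a trajectory on some $[t_0,t_1]$, at rest at both ends, such that*
$$
|f_i(u(t_1))-f_i(u(t_0))-\varepsilon a_i^*|\le2\delta\varepsilon\qquad\text{for all }i.
$$

**(b)** *If $a^*=\mathbf 1$, there is a nonconstant periodic trajectory for some constant $\gamma>0$ and some $F\in\mathcal F$.*

**(c)** *If $a^*=\mathbf 1$ and $\dim\mathcal H=\infty$, there are $\mu,L,\gamma_0,c_0>0$ with the following property. For every $\gamma_0$-Lipschitz friction $\gamma:[t_0,+\infty[\to[0,\gamma_0]$, there are $F\in\mathcal F_{\mu,L}$ and a bounded global trajectory, released at rest, with*
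$$
\liminf_{t\to+\infty}\operatorname{dist}(u(t),\mathcal P)\ge c_0 .
$$

We may assume $m=1$. Indeed, the substitution $u(t)=m\tilde u(t/m)$, $f_i(x)=m\tilde f_i(x/m)$ preserves gradients and velocities. In cases (b) and (c) we put $\delta=1/2$.

The proof starts from a frictionless periodic motion in a single nonsmooth convex potential. This motion crosses a kink with velocity $v^k$, for each $k$. During a short time at that kink we separate the gradients into the configuration $G^k$. At all other times the gradients coincide, so (L1) leaves the law no choice. Finally we check that these data come from strongly convex functions.

### 3.1. A conservative periodic motion

Put $d(s,t)=\min\{1,|s-t|\}$. For a curve $w$ and a vector $\xi$, define
$$
B_w(s,t;\xi)=\tfrac12\|\dot w(t)\|^2-\tfrac12\|\dot w(s)\|^2-\langle\xi,w(s)-w(t)\rangle .
$$
If $W(w)+\frac12\|\dot w\|^2$ is constant, then $B_w\ge0$ is the subgradient inequality for $W$ along $w$.

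Let $X$ be the span of all the $g_i^k$ and $v^k$. Choose mutually orthogonal five-dimensional subspaces $Z_1,\dots,Z_N$ of $X^\perp$, and unit vectors $e_k\in Z_k$. The space $\mathcal H_0=X\oplus Z_1\oplus\dots\oplus Z_N$ has dimension at most $q^2+6q$. Put $\nu_k=\|v^k\|$ and fix $V>\max_k\nu_k$.

**Lemma 3.2.** *Let $\eta>0$ be small enough, and then let $S$ be large enough. Put $T=4NS$ and $T'=T/2-3/2$. There is a $T$-periodic, $C^1$, piecewise quadratic curve $w$ in $\mathcal H_0$ with the following properties, where a break is a discontinuity time of $\ddot w$.*

1. *At every break $b$, $\langle\ddot w(b^-)-\ddot w(b^+),\dot w(b)\rangle>0$.*
2. *There are breaks $0<b_1<\dots<b_N<T'$ such that $\dot w(b_k)=v^k$ and, for all $i$,*
$$\langle-\ddot w(b_k^-),v^k\rangle<\langle g_i^k,v^k\rangle<\langle-\ddot w(b_k^+),v^k\rangle .$$
3. *For all $s,t,i,k$, we have $B_w(s,t;-\ddot w(t^\pm))\ge0$ and $B_w(s,b_k;g_i^k+\eta e_k)\ge0$.*
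4. *All breaks are at distance at least $\frac14$ from $0$ and $T'$. If $r$ is within $\frac18$ of $0$ or $T'$, then*
$$\operatorname{sgn}(s-r)\langle\dot w(r),w(s)-w(r)\rangle\ge\tfrac18V^2d(s,r)\quad\text{for }s\in[-\tfrac18,T'+\tfrac18].$$
*If $|r|\le\frac18$, then $\langle\dot w(r),w(s)-w(r)\rangle\ge-V^2$ for all $s$.*

*Proof.* **Step 1: a curve in $\mathbb R^5$.** Use coordinates $(y,x_1,x_2,x_3,x_4)$ and the isometry $R(y,x_1,x_2,x_3,x_4)=(-y,x_3,x_4,x_1,x_2)$. Define
$$
\ell_1=\frac{3y}2-\frac{x_1}{\sqrt2},\qquad \ell_2=-\frac y2+\frac{x_1}{\sqrt2}-x_2,\qquad U=\max\Big\{\frac{|y|}2,\ \ell_1,\ \ell_2,\ \ell_1\circ R,\ \ell_2\circ R\Big\}.
$$
Let $\Gamma(0)=0$ and $\dot\Gamma(0)=(1,0,0,0,0)$. Let $\ddot\Gamma$ equal $-\nabla\ell_1$ on $]0,1[$, $-\nabla\ell_2$ on $]1,2[$, and $0$ afterwards. Extend $\Gamma$ to a $C^1$ curve on $\mathbb R$ by $\Gamma(-t)=R\Gamma(t)$. For $t\ge0$ we have $x_3=x_4=0$ and, with $r=2-t$:

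| time | $y$ | $x_1/\sqrt2$ | $x_2$ | $\ell_1-y/2$ | $\ell_2-y/2$ |
|---|---|---|---|---|---|
| $0\le t\le1$ | $t-3t^2/4$ | $t^2/4$ | $0$ | $t-t^2$ | $t^2-t$ |
| $1\le t\le2$ | $r^2/4$ | $1/2-r^2/4$ | $(1-r)^2/2$ | $(r^2-1)/2$ | $r-r^2$ |
| $t\ge2$ | $0$ | $1/2$ | $t-3/2$ | $-1/2$ | $2-t$ |

On these three arcs $y\ge0$ and $\ell_1\circ R\le\ell_2\circ R=y/2$. Thus $U$ equals successively $\ell_1$, $\ell_2$, and its minimum value $0$. By symmetry, $-\ddot\Gamma\in\partial U(\Gamma)$ at all times other than the breaks. At the breaks $0,\pm1,\pm2$, the scalar product in item 1 equals $3,2,1$ respectively.

**Step 2: one arc for each state.** Fix $K>2\max_{i,k}\|g_i^k\|$. Identify $\mathbb R^5$ isometrically with $\mathbb Rv^k\oplus(Z_k\cap e_k^\perp)$, the $y$-axis being directed by $v^k$. Let $\Gamma_k$ be the resulting copy of $\Gamma$. Let $U_k$ be $U$ composed with the orthogonal projection onto this subspace.

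Put $c_k=(V^2-\nu_k^2)/2$ and $T_k=\sqrt{2c_k}/\eta$. For small $\eta$ we have $T_k>2\nu_k/K$. Let $h_k(t)=-\eta t^2/2$ for $|t|\le T_k$, and continue $h_k$ by its tangent lines. Define
$$
w_k(t)=\frac{\nu_k^2}K\,\Gamma_k\Big(\frac{Kt}{\nu_k}\Big)+h_k(t)e_k,\qquad W_k(x)=\big(KU_k(x)+\eta\langle e_k,x\rangle+c_k\big)_+ .
$$
The function $W_k$ is convex. Along $w_k$, the expression in parentheses is positive for $|t|<T_k$ and negative for $|t|>T_k$. Hence $-\ddot w_k\in\partial W_k(w_k)$ away from the breaks. Item 1 holds for $w_k$, including at $\pm T_k$, and is preserved by time reversal. Also $\dot w_k(0)=v^k$ and $\langle-\ddot w_k(0^\pm),v^k\rangle=\pm\frac32K\nu_k$, which gives the inequalities in item 2.

For $\pm t\ge T_k$, the curve $w_k$ describes a ray in $Z_k$ with direction $n_k^\pm=\pm\dot w_k(t)$. We have $\|n_k^\pm\|=V$ and $\langle n_k^+,n_k^-\rangle=V^2-\nu_k^2$. To the two ends of $w_k([-S,S])$ we attach the affine functions
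$$
\chi_k^\pm(x)=V^{-2}\langle n_k^\pm,w_k(\pm S)-x\rangle .
$$
If $\pm t\ge T_k$, then $\chi_k^\pm(w_k(t))=S\mp t$. At all other $t\in[-S,S]$ this quantity is at least $\nu_k^2S/V^2-C$, with $C$ independent of $S$. So, for large $S\ge\max_kT_k+2$,
$$
\min\{1,\chi_k^\pm(w_k(t))\}=\min\{1,S\mp t\}\qquad(|t|\le S). \tag{3.1}
$$
The $X$-components of the $w_k$ are bounded in norm by $Y=V^2/K$. We also take $S$ so large that
$$
2KY+\eta h_k(S-\tfrac12)+c_k<0\qquad\text{for all }k. \tag{3.2}
$$

**Step 3: closing the curve.** Let $\psi$ be the odd $C^1$ function with $\psi(t+T/2)=-\psi(t)$ such that
$$
\psi(t)=t\ \text{ on }[0,S-\tfrac12],\qquad \ddot\psi=-1\ \text{ on }]S-\tfrac12,S+\tfrac12[,\qquad \psi=S\ \text{ on }[S+\tfrac12,T/4].
$$
Set
$$
b_k=(2k-1)S-\tfrac34,\qquad \psi_k(t)=\psi(t-b_k),\qquad w(t)=\sum_{k=1}^Nw_k(\psi_k(t)).
$$
Thus the arcs $w_1,\dots,w_N$ are run forward one after another, and then backward in the same order. Only one summand moves at a time, except during the intervals $J_j=[2jS-\frac54,2jS-\frac14]$, $j\in\mathbb Z$.

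During $J_j$, one summand arrives at an end of its arc and the next one leaves an end of its arc. Let $\chi,\chi'$ and $n,n'$ be the affine functions and directions attached to these two ends. Note that $n\perp n'$. Put
$$
Q_j=V^2\big(\tfrac12-\chi-\chi'\big)_+ .
$$
At time $r\in[0,1]$ after the start of $J_j$, we have $\chi(w)=(1-r)^2/2$ and $\chi'(w)=r^2/2$. Therefore $-\ddot w=n+n'\in\partial Q_j(w)$ inside $J_j$. At both ends of $J_j$ the scalar product in item 1 equals $V^2$. Items 1 and 2 follow.

By (3.1), $\chi(w)$ and $\chi'(w)$ are always nonnegative. Modulo $T$, we have $\chi(w)<\frac12$ only between the start of $J_j$ and the end of $J_{j+N-1}$. Similarly, $\chi'(w)<\frac12$ only between the start of $J_{j+1-N}$ and the end of $J_j$. Since $T$ corresponds to $2N$ indices, these two periods overlap only on $J_j$. Thus $Q_j(w)=0$ outside $J_j+T\mathbb Z$.

Moreover, $U$ is $\frac32$-Lipschitz in $y$. So (3.2) gives $W_k(w)=0$ whenever $|\psi_k|\ge S-\frac12$.

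**Step 4: the remaining inequalities.** Let $W=\sum_{k=1}^NW_k+\sum_{j=1}^{2N}Q_j$. Away from the breaks, $-\ddot w$ is a subgradient of one summand, and the other summands are at their minimum value $0$. Hence $-\ddot w(t^\pm)\in\partial W(w(t))$ for all $t$, and $W(w)+\frac12\|\dot w\|^2$ is constant. This proves the first inequality of item 3.

We have $W(w(b_k))=c_k$ and $w(b_k)\perp X\oplus Z_k$. So the second inequality reads
$$
\langle g_i^k,w(s)\rangle+\eta\langle e_k,w(s)\rangle+c_k\le W(w(s)).
$$
If $|\psi_k(s)|\ge S-\frac12$, the left side is negative by (3.2). Otherwise the $X$-component of $w(s)$ is parallel to $v^k$. Then $\langle g_i^k,w(s)\rangle\le KU_k(w(s))$, and the left side is at most $W_k(w(s))$.

Finally, for $|r|\le\frac18$,
$$
\langle\dot w(r),w(s)-w(r)\rangle=V^2\big(\chi_1^-(w(s))-\chi_1^-(w(r))\big).
$$
The function $\chi_1^-(w(s))$ is nonnegative. It equals $s+\frac34$ on $[-\frac14,\frac14]$ and is at least $1$ on $[\frac14,T'+\frac18]$. This gives item 4 near $0$. The argument near $T'$ is symmetric, using $\chi_N^+$. ∎

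### 3.2. Strict inequalities

We add to $w$ a slow motion $z$ in $\mathcal H_0^\perp$, which depends on a parameter $\rho>0$. The time set is
$$
I=[-\tfrac18,T'+\tfrac18]\ \text{ in case (a)},\qquad I=\mathbb R/T\mathbb Z\ \text{ in case (b)},\qquad I=[-\tfrac18,+\infty[\ \text{ in case (c)}.
$$
In case (b), $|s-t|$ denotes the distance in $\mathbb R/T\mathbb Z$.

In cases (a) and (b), take $z(t)=\frac\rho\omega(\cos\omega t,\sin\omega t)$ with $\omega=2\pi/T$. Then
$$
B_z(s,t;-\ddot z(t))=\rho^2\big(1-\cos\omega(s-t)\big),\qquad\langle-\dddot z,\dot z\rangle=\rho^2\omega^2 .
$$

In case (c), embed $L^2(\mathbb R)\times\mathbb R$ isometrically in $\mathcal H_0^\perp$. Let $\zeta(t)$ be the normalized function $x\mapsto e^{-(x-t)^2}$, so that $\langle\zeta(s),\zeta(t)\rangle=e^{-(s-t)^2/2}$. Take $z(t)=\rho\,(\zeta(t),-Se^{-t/S})$. Then
$$
\rho^{-2}B_z(s,t;-\ddot z(t))=1-\big(1-(s-t)^2\big)e^{-(s-t)^2/2}-\tfrac12\big(e^{-s/S}-e^{-t/S}\big)^2\ge\tfrac13d(s,t)^2,
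$$
and $\langle-\dddot z,\dot z\rangle=\rho^2(3-S^{-2}e^{-2t/S})\ge\rho^2$.

In all cases $z$ and its derivatives are bounded, and $\|\dot z\|,\|\ddot z\|\le3\rho$.

We now fix the parameters. First, by continuity of $a$, we choose $\eta$ and $\rho$ so small that
$$
\tau_k\,|a_i(G,v)-a_i(G^k,v^k)|\le\frac{\delta}{2N}\quad\text{if}\quad\max_j\|g_j-g_j^k\|\le\eta+4\rho,\ \ \|v-v^k\|\le4\rho . \tag{3.3}
$$
Then we choose $S$ as in Lemma 3.2, with $\rho^2S\ge4V^2$. Below, the constants $c,C>0$ and those in $\mathcal O(\cdot)$ depend only on the data fixed so far.

Put $\bar w=w+z$. The form $B$ is additive over orthogonal components and affine in $\xi$. Therefore
$$
B_{\bar w}(s,t;\xi-\ddot z(t))\ge c\,d(s,t)^2\qquad(s,t\in I) \tag{3.4}
$$
whenever $\xi$ is a convex combination of $-\ddot w(t^\pm)$ and, if $t\in b_k+T\mathbb Z$, of the vectors $g_i^k+\eta e_k$.

We also have
$$
\operatorname{sgn}(s-r)\langle\dot{\bar w}(r),\bar w(s)-\bar w(r)\rangle\ge c\,d(s,r)\qquad(s\in I) \tag{3.5}
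$$
for $|r|\le\frac18$ in cases (a) and (c), and for $|r-T'|\le\frac18$ in case (a). Indeed, the contribution of $z$ to the left side is nonnegative. In case (c), for $s\ge T'$, it is at least $\rho^2S/2\ge2V^2$. So (3.5) follows from item 4 of Lemma 3.2.

### 3.3. Separating the gradients

Let $\varepsilon>0$ be small, and let $\gamma$ be $\sqrt\varepsilon$-Lipschitz with values in $[0,\sqrt\varepsilon]$. Put $p=-\ddot{\bar w}-\gamma\dot{\bar w}$. We define a curve $u$ and vectors $G(t)=(g_i(t))_i$, which will become the gradients at $u(t)$. We proceed on each *lap* $[jT,(j+1)T]$ separately. A lap is declared either *active* or *idle*.

To each break $b$ we attach a *window* $[b,b']$, and we require $g_i(b)=p(b^-)$ and $g_i(b')=p(b')$.

- If the lap is active and $b\in b_k+T\mathbb Z$, take $b'=b+\varepsilon\tau_k+2\varepsilon^2$. On the *middle part* $[b+\varepsilon^2,b'-\varepsilon^2]$, set
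$$
g_i(t)=g_i^k+\eta e_k-\ddot z(b)+(t-b+\sigma_i)v^k .
$$
Here $\sigma\in\mathbb R^q$ is a parameter of the lap, with $\sum_i\sigma_i=0$ and $\|\sigma\|\le\sqrt\varepsilon$. On the two remaining intervals, interpolate affinely.
- For every other break, take $b'=b+\varepsilon^2$ and interpolate affinely. All the $g_i$ coincide on such a window.

Let $\theta$ be a measurable function on the windows, with values in $\mathcal S^q$. On each window, solve
$$
\ddot u+\gamma\dot u+G\theta=0,\qquad u(b)=\bar w(b),\quad\dot u(b)=\dot{\bar w}(b).
$$
The forces are bounded, so $u-\bar w=\mathcal O(\varepsilon)$ in $C^1$ on the window.

Let $P$ be the quadratic polynomial whose value and first two derivatives at $b'$ are the values there of $u-\bar w$, $\dot u-\dot{\bar w}$ and $-\gamma(\dot u-\dot{\bar w})$. After the window, set $u(t)=\bar w(t)+\kappa(t-b')P(t)$. Here $\kappa$ is a fixed smooth cutoff, equal to $1$ near $0$. Its support is shorter than $\frac1{16}$ and than half of every gap between breaks. Everywhere else, including on $[-\frac18,0]$, set $u=\bar w$.

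Outside the windows, set $g_i=-\ddot u-\gamma\dot u$ for all $i$. The choice of $P$ makes the $g_i$ continuous. They are bounded by $C$ and are $C\varepsilon^{-2}$-Lipschitz. We have $u-\bar w=\mathcal O(\varepsilon)$ in $C^1$, and outside the windows
$$
g_i=-\ddot{\bar w}+\mathcal O(\sqrt\varepsilon),\qquad\dot g_i=-\dddot z+\mathcal O(\sqrt\varepsilon). \tag{3.6}
$$
We need the inclusion
$$
\ddot u+\gamma\dot u+\Phi(G,\dot u)\ni0\quad\text{a.e.} \tag{3.7}
$$
By (L1) it holds wherever the $g_i$ coincide, and in particular on idle laps. For an active lap, let $\Omega$ be the union of its windows. Define the *gains* $A_i=\int_\Omega\langle g_i-G\theta,\dot u\rangle\,dt$.

**Lemma 3.3.** *For small $\varepsilon$, on each active lap one can choose $\theta$ and $\sigma$ so that (3.7) holds and*
$$
A=\varepsilon(a^*+\varrho\mathbf 1)\quad\text{for some real }\varrho\text{ with }|\varrho|\le\delta .
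$$
*In case (b), one can at the same time choose a constant $\gamma>0$ such that $A_i=\gamma\int_0^T\|\dot u\|^2dt$ for all $i$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^q$ onto $\mathbf 1^\perp$, and let $\beta=\sum_k\tau_k\nu_k^2$. On the $k$-th middle part, the differences $g_i-g_j$ lie in $X$, and the $X$-component of $\dot u$ is $v^k+\mathcal O(\varepsilon)$. The rest of $\Omega$ has length $\mathcal O(\varepsilon^2)$. So, for all $\theta$ and $\sigma$,
$$
\Pi A=\varepsilon(\Pi a^*+\beta\sigma)+\mathcal O(\varepsilon^2).
$$
The set $\Theta(G,v)=\{\theta\in\mathcal S^q:G\theta\in\Phi(G,v)\}$ is nonempty, convex and compact, and $\Theta$ has closed graph. Associate with $(\theta,\sigma)$ all the pairs $(\theta',\sigma')$ such that
$$
\theta'(t)\in\Theta(G(t),\dot u(t))\ \text{ a.e. on }\Omega,\qquad\sigma'=\sigma-\beta^{-1}\Pi(\varepsilon^{-1}A-a^*).
$$
Since $\sigma'=\mathcal O(\varepsilon)$, this is a set-valued map from the parameter set into itself. That set is convex, compact and metrizable when $\theta$ carries the weak topology of $L^2(\Omega;\mathbb R^q)$. The values of the map are convex, and they are nonempty by measurable selection.

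If the parameters converge, then $G$ and $\dot u$ converge uniformly on $\Omega$, and $A$ converges. So the graph is closed by Lemma A.3, and Lemma A.2 gives a fixed point.

At a fixed point, (3.7) holds and $\Pi A=\varepsilon\Pi a^*$. Moreover $A_i=\int_\Omega a_i(G,\dot u)\,dt$. By (3.3), $|A_i-\varepsilon a_i^*|\le\varepsilon\delta/2+\mathcal O(\varepsilon^2)$, which proves the first claim.

In case (b), add the constant $\gamma\in[0,\sqrt\varepsilon]$ to the parameters. Let $\gamma'$ be the projection of $A_1/\int_0^T\|\dot u\|^2dt$ onto $[0,\sqrt\varepsilon]$. At a fixed point the $A_i$ are equal and lie in $[\varepsilon/2,3\varepsilon/2]$. Hence the projection is inactive and $\gamma>0$. ∎

### 3.4. Construction of the objective functions

Let $\varphi_i$ be the primitive of $\langle g_i,\dot u\rangle$ for which $\mathcal E_i:=\varphi_i+\frac12\|\dot u\|^2$ vanishes at $0$. Over a lap, $\mathcal E_i$ changes by $A_i-\int\gamma\|\dot u\|^2dt$, where $A_i=0$ for an idle lap. In case (b), Lemma 3.3 makes $\varphi_i$ periodic. Set
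$$
D_i(s,t)=\varphi_i(s)-\varphi_i(t)-\langle g_i(t),u(s)-u(t)\rangle=\int_t^s\langle\dot g_i(r),u(s)-u(r)\rangle\,dr. \tag{3.8}
$$

**Lemma 3.4.** *Suppose that $\sup_I|\mathcal E_i|=\mathcal O(\varepsilon)$. For small $\varepsilon$, we have $D_i(s,t)\ge c\,d(s,t)^2$ on $I\times I$, with $c$ independent of $\varepsilon$ and $\gamma$.*

*Proof.* We first show that there is a fixed $h\in\,]0,1[$ such that $\langle\dot g_i(r),\dot u(r')\rangle\ge c$ for a.e. $r$ and all $r'$ with $|r-r'|\le h$. There are three cases.

- Outside the windows, use (3.6) and $\langle-\dddot z,\dot{\bar w}\rangle=\langle-\dddot z,\dot z\rangle\ge c$.
- On a middle part, $\dot g_i=v^k$ and $\langle v^k,\dot{\bar w}(b)\rangle=\nu_k^2$.
- On an interval of affine interpolation, $\varepsilon^2\dot g_i$ is within $\mathcal O(\sqrt\varepsilon)$ of one of the vectors
$$
\ddot w(b^-)-\ddot w(b^+),\qquad g_i^k+\eta e_k+\ddot w(b_k^-),\qquad-\ddot w(b_k^+)-g_i^k-\eta e_k .
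$$
There are finitely many such vectors. By items 1 and 2 of Lemma 3.2, each has a positive scalar product with $\dot{\bar w}$ at the corresponding break.

Since $\ddot u$ is uniformly bounded, a small $h$ works in all three cases. The integral formula in (3.8) then gives $D_i(s,t)\ge c|s-t|^2/2$ for $|s-t|\le h$.

For $|s-t|\ge h$, write $D_i(s,t)=\mathcal E_i(s)-\mathcal E_i(t)+B_u(s,t;g_i(t))$. Let $\bar t$ be the left end of the window containing $t$, and let $\bar t=t$ if there is none. Then $g_i(t)=\xi-\ddot z(\bar t)+\mathcal O(\sqrt\varepsilon)$, where $\xi$ is admissible in (3.4) at $\bar t$. Since $\bar w$ is bounded, $D_i(s,t)\ge c\,d(s,t)^2-\mathcal O(\sqrt\varepsilon)$. This suffices because $d(s,t)\ge h$. ∎

The curve $u$ has nonzero initial velocity. The next lemma repairs this.

**Lemma 3.5.** *In cases (a) and (c), one can reparametrize $u$ and modify the $g_i$ on a short interval ending at $0$, so that the motion starts at rest at a prescribed time $t_0$. The $g_i$ still coincide on this interval, and both (3.7) and the inequality of Lemma 3.4 are preserved. In case (a), with $\gamma$ constant, the motion can likewise be stopped just after $T'$.*

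*Proof.* Let $M$ be large. Solve $\ddot x+\gamma\dot x+Mx=0$ with $x(t_0)<0$ and $\dot x(t_0)=0$. Let $t_*$ be the first zero of $\ddot x$, and scale $x$ so that $\dot x(t_*)=1$. Rescaling time by $\sqrt M$ shows that
$$
t_*-t_0=\mathcal O(M^{-1/2}),\qquad\ddot x=\mathcal O(\sqrt M)\ \text{ on }[t_0,t_*].
$$
On this interval, $r(t)=x(t)-x(t_*)$ increases from some $r_0=\mathcal O(M^{-1/2})$ to $0$. It satisfies $\ddot r+\gamma\dot r=\gamma(t_*)-Mr$. Continue it by $r(t)=t-t_*$.

Extend $\gamma$ by a constant to the left of $t_0$, and carry out the preceding construction with the friction $\gamma(t_*+\cdot)$. Discard the part $r<r_0$. Primes will denote derivatives in $r$. For $r\in[r_0,0]$, the motion $t\mapsto u(r(t))$ requires the common gradient
$$
\tilde g(r)=(Mr-\gamma(t_*))\,u'(r)-\dot r^2u''(r).
$$
Here $\dot r^2$ is regarded as a function of $r$, whose derivative is $2\ddot r$. Since $u=\bar w$ is smooth there, we have
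$$
\tilde g(0)=g_i(0),\qquad\tilde g'(r)-g_i'(r)=Mu'(r)+\mathcal O(\sqrt M).
$$
Replace $g_i$ by $\tilde g$ on $[r_0,0]$, and redefine the primitive $\varphi_i$ accordingly. On this interval, the integrand in (3.8) changes by
$$
\langle Mu'(r)+\mathcal O(\sqrt M),\,u(s)-u(r)\rangle .
$$
Inequality (3.5) holds for $u$, with a smaller constant, because $u-\bar w=\mathcal O(\varepsilon)$ in $C^1$. Also $\|u(s)-u(r)\|\le C\,d(s,r)$. So for a large $M$, independent of $\varepsilon$ and $\gamma$, the added term has the sign of $s-r$. Hence $D_i$ can only increase.

To stop the motion, take $r=T'+x$, where $\ddot x+\gamma\dot x=\gamma-Mx$ with initial values $x=0$, $\dot x=1$. Follow it until $\dot x=0$. The same computation applies, using (3.5) near $T'$. ∎

*Proof of Theorem 3.1.* We first explain how the objectives are obtained. For fixed $\varepsilon$, both $u$ and the $g_i$ are Lipschitz for the distance $d$. Suppose that $D_i\ge c\,d^2$. Then $u$ is injective, because $u(s)=u(t)$ implies $D_i(s,t)+D_i(t,s)=0$. For small $\mu$ and large $L$,
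$$
D_i(s,t)-\frac\mu2\|u(s)-u(t)\|^2\ \ge\ \frac c2\,d(s,t)^2\ \ge\ \frac{\|(g_i-\mu u)(s)-(g_i-\mu u)(t)\|^2}{2(L-\mu)} .
$$
Apply Lemma A.1 to the values $\varphi_i-\frac\mu2\|u\|^2$ and the gradients $g_i-\mu u$, and then add $\frac\mu2\|\cdot\|^2$. We obtain $F\in\mathcal F_{\mu,L}$ with $f_i(u)=\varphi_i$ and $\nabla f_i(u)=g_i$. By (3.7), the motion is a trajectory of $({\rm IMOG})_\Phi$. The constants $\mu$ and $L$ do not depend on $\gamma$.

(a) Take $\gamma=\varepsilon^2$ and one active lap, restricted to $I$. Then $\mathcal E_i=\mathcal O(\varepsilon)$, so Lemmas 3.4 and 3.5 apply. All the $b_k$ lie in $]0,T'[$. By (2.2), the change of $f_i$ between the two rest points is $A_i+\mathcal O(\varepsilon^2)$. Lemma 3.3 gives the estimate.

(b) Take one active lap with the friction supplied by Lemma 3.3. The data are periodic and $\mathcal E_i=\mathcal O(\varepsilon)$, so Lemma 3.4 applies.

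(c) Choose $\gamma_0\le\sqrt\varepsilon$ so small that friction removes at most $\varepsilon/2$ of energy per lap. By Lemma 3.3 and induction, the energies $\mathcal E_i(jT)$ are equal for all $i$. Declare the lap $[jT,(j+1)T]$ active if their common value is negative, and idle otherwise. An active lap gains between $\varepsilon/2$ and $3\varepsilon/2$, so this value stays in $[-\varepsilon/2,3\varepsilon/2]$. Thus $\sup_I|\mathcal E_i|=\mathcal O(\varepsilon)$. Lemmas 3.4 and 3.5 give a bounded global trajectory released at rest.

For $t\ge T$ we have $\|\dot{\bar w}(t-T)\|\ge\|\dot{\bar w}(t)\|$, so $\varphi_i(t-T)\le\varphi_i(t)+\mathcal O(\varepsilon)$. Since $D_i(t-T,t)\ge c$, it follows for small $\varepsilon$ that
$$
\langle g_i(t),u(t)-u(t-T)\rangle\ge c/2\qquad\text{for all }i .
$$
As $u$ is bounded by $C$, this bounds $\|\Phi_0(G(t))\|$ from below. We conclude with (2.1). ∎

## 4. Classification of the stable laws

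### 4.1. The dissipative case

**Proposition 4.1.** *Let $\lambda\in\Lambda(\Phi)$, let $F\in\mathcal F$, and let $\gamma\ge0$ be continuous and bounded. Along every trajectory, $f_\lambda(u)+\frac m2\|\dot u\|^2$ is nonincreasing. For a global trajectory:*

1. *if $\inf\gamma>0$, then $\dot u(t)\to0$ and $\operatorname{dist}(u(t),\mathcal P)\to0$;*
2. *if $\gamma$ is nonincreasing and $\int^{\infty}\gamma=\infty$, then $\liminf_{t\to\infty}\operatorname{dist}(u(t),\mathcal P)=0$.*

*Proof.* Monotonicity follows from (2.2). Since $f_\lambda$ is coercive, $u$, $\dot u$ and $\ddot u$ are bounded, and $\int^\infty\gamma\|\dot u\|^2<\infty$. Hence $\int_{t_n}^{t_n+1}\|\dot u\|^2\to0$, for every sequence $t_n\to\infty$ in case 1, and for some such sequence in case 2.

Since $\dot u$ is Lipschitz, it tends to zero uniformly on these intervals. Therefore
$$
\int_{t_n}^{t_n+1}(-m\ddot u-\gamma\dot u)\,dt\to0 . \tag{4.1}
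$$
The integrand stays within $o(1)$ of the convex set $\operatorname{co}\nabla F(u(t_n))$. So $\Phi_0(\nabla F(u(t_n)))\to0$, and (2.1) applies. ∎

### 4.2. The main result

From now on $\dim\mathcal H\ge q^2+6q+2$, and the mass $m>0$ is fixed.

**Theorem 4.2.** *For a force law $\Phi$, the following are equivalent.*

- **(i)** *$\Lambda(\Phi)\ne\emptyset$.*
- **(ii)** *For every constant $\gamma>0$ and every $F\in\mathcal F$, all global trajectories satisfy $\dot u(t)\to0$ and $\operatorname{dist}(u(t),\mathcal P)\to0$.*
- **(iii)** *For every constant $\gamma>0$ and every $F\in\mathcal F$, all periodic trajectories are constant.*
- **(iv)** *For every constant $\gamma>0$ and every $F\in\mathcal F$, no trajectory released at rest reaches a point where all the objectives exceed their initial values.*

*If $\dim\mathcal H=\infty$, then for any fixed $\alpha>0$ they are also equivalent to:*

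- **(v)** *For $\gamma(t)=\alpha/t$, every $t_0>0$ and every $F\in\mathcal F$, all global trajectories released at rest satisfy $\liminf_{t\to\infty}\operatorname{dist}(u(t),\mathcal P)=0$.*

*Proof.* By Proposition 4.1, (i) implies all the other statements.

Suppose that (i) fails. By Lemma 2.1, we can apply Theorem 3.1 with $a^*=\mathbf 1$. Part (b) contradicts (ii) and (iii). Part (a), with $\delta=1/4$, contradicts (iv). Part (c) contradicts (v), because $\alpha/t$ is an admissible friction on $[t_0,+\infty[$ for large $t_0$. ∎

We call a law *stable* if it satisfies these conditions.

**Remark 4.3.** Let $\dim\mathcal H=\infty$, and let $\Phi$ be an unstable law with $\Phi(G,cv)=\Phi(G,v)$ for $c>0$. Replace $u$, $f_i$, $\gamma$ by $c^{-2}u(ct)$, $c^{-2}f_i(c^2x)$, $c\gamma(ct)$ in Theorem 3.1(c). This shows that (v) fails for every $t_0>0$. It also gives a constant $c_\Phi>0$ such that convergence fails, for some problem with $L$-Lipschitz gradients, whenever $\gamma^2\le c_\Phi mL$. So all these laws need a friction hypothesis of the form used in [1].

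### 4.3. Cooperation and dry friction

The set $\Lambda(\Phi)$ can itself be read from the trajectories. Say that $\Phi$ *protects* $\lambda\in\mathcal S^q$ if $f_\lambda(u(t))\le f_\lambda(u(t_0))$ along every trajectory released at rest, for all constant $\gamma>0$ and all $F\in\mathcal F$. Say that $\Phi$ is *cooperative* if this inequality holds for each individual objective.

**Theorem 4.4.** *A force law protects $\lambda$ if and only if $\lambda\in\Lambda(\Phi)$. The only cooperative force law is $\Phi_{\max}$.*

*Proof.* Proposition 4.1 shows that the elements of $\Lambda(\Phi)$ are protected. If $\lambda\notin\Lambda(\Phi)$, some state satisfies $\langle\lambda,a(G,v)\rangle>0$. Apply Theorem 3.1(a) to two copies of this state, with $2\delta<\langle\lambda,a^*\rangle$. Then $f_\lambda(u(t_1))>f_\lambda(u(t_0))$.

Thus $\Phi$ is cooperative exactly when $\pi(G,v)\ge\max_i\langle g_i,v\rangle$ for all $(G,v)$, that is, when $\Phi\subset\Phi_{\max}$.

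This inclusion forces equality. Let $g$ be a vertex of the face $\Phi_{\max}(G,v)$, and let $e$ expose $g$ in the polytope $\operatorname{co}G$. Then $\Phi(G,v+te)=\{g\}$ for $t>0$. By (L2), $g\in\Phi(G,v)$. By convexity, $\Phi(G,v)$ is the whole face. ∎

**Corollary 4.5.** *Let $\Phi$ be stable, and suppose that $\Phi(G,0)$ is a singleton for every $G$. Then there is $\lambda\in\mathcal S^q$ such that $\Phi(G,0)=\{G\lambda\}$ for all $G$. For constant $\gamma>0$ and $F\in\mathcal F$, every global trajectory converges to the minimizer of $f_\lambda$.*

*Proof.* Take $\lambda\in\Lambda(\Phi)$. For $t>0$, every $\phi\in\Phi(G,tv)$ satisfies $\langle\phi-G\lambda,v\rangle\ge0$. Letting $t\to0$ gives the same inequality for the element of $\Phi(G,0)$. Since $v$ is arbitrary, this element is $G\lambda$.

A global trajectory approaches the compact set $\mathcal P$, so it is relatively compact. Suppose that $t_n\to\infty$ and $u(t_n)\to\bar u$. By upper semicontinuity, the integrand in (4.1) tends uniformly to $\nabla f_\lambda(\bar u)$. Hence $\nabla f_\lambda(\bar u)=0$. ∎

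**Corollary 4.6.** *Let $\dim\mathcal H=\infty$. Let $\Psi(C,v)$ be defined for all polytopes $C\subset\mathcal H$ and all $v\in\mathcal H$. Suppose that $(G,v)\mapsto\Psi(\operatorname{co}G,v)$ is a stable force law for every $q\ge2$. Then $\Psi(C,v)=\operatorname{argmax}_{g\in C}\langle g,v\rangle$.*

*Proof.* Let $C$ have $k$ vertices, and let the vertex $g^*$ maximize $\langle\cdot,v\rangle$. For $q>k$, take weights $\lambda\in\mathcal S^q$ satisfying (1.1). Assign the other $k-1$ vertices to the indices of smallest weight, and assign $g^*$ to all the remaining indices. The smallest $k-1$ weights sum to at most $(k-1)/q$. So every $\phi\in\Psi(C,v)$ satisfies
$$
\langle\phi,v\rangle\ge\langle g^*,v\rangle-\frac{k-1}q\,\|v\|\operatorname{diam}C .
$$
Let $q\to\infty$, and conclude as in the proof of Theorem 4.4. ∎

### 4.4. Examples

**Example 4.7.** There are two natural ways to make $\Phi_{\max}$ continuous, with a parameter $\beta>0$.

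The law $\operatorname{proj}_{\operatorname{co}G}(\beta v)$ keeps all Pareto optima as equilibria. It equals $\Phi_0$ at $v=0$, so by Corollary 4.5 it is unstable for every $\beta$.

The law $G\theta$ with $\theta_i$ proportional to $e^{\beta\langle g_i,v\rangle}$ satisfies (1.1) with uniform weights. It is stable, but under constant friction it always minimizes the average of the objectives, however large $\beta$ is.

**Example 4.8.** For $0\le\varkappa\le1$, let $\Phi=(1-\varkappa)\Phi_{\max}+\varkappa\Phi_0$. Testing (1.1) with $g_j=0$ and $g_i=v$ for $i\neq j$ gives $\lambda_j\ge\varkappa$. Conversely, if $\lambda_j\ge\varkappa$ for all $j$, then
$$
\langle G\lambda,v\rangle\le(1-\varkappa)\max_i\langle g_i,v\rangle+\varkappa\min_i\langle g_i,v\rangle\le\pi(G,v).
$$
So this interpolation between the systems of [12] and [1] is stable exactly when $\varkappa\le1/q$. It is cooperative only when $\varkappa=0$.

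## 5. Conclusion

Stability of an inertial multi-objective dynamic under small friction reduces to the linear inequalities (1.1). The improvement property found by Attouch and Garrigos survives at all frictions for exactly one law, that of Sonntag and Peitz. Its discontinuity cannot be removed without losing stability or falling back on a fixed scalarization.

Several questions are not settled here.

- We have not optimized the dimension $q^2+6q+2$.
- The counterexample with vanishing friction uses infinitely many dimensions, and its objectives depend on the friction schedule.
- For a general stable law we prove convergence to the Pareto set. Convergence to a single point, and rates, remain open.
- Laws that use memory, time or the values of the objectives lie outside our class, as do systems with Hessian-driven damping such as [10].

## Appendix A

We state the three results from the literature used in section 3.

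**Lemma A.1** (Azagra–Mudarra [4, Theorem 1.3]). *Let $E\subset\mathcal H$, $f:E\to\mathbb R$, $g:E\to\mathcal H$ and $M>0$. Suppose that*
$$
f(x)-f(y)-\langle g(y),x-y\rangle\ge\frac1{2M}\|g(x)-g(y)\|^2\qquad\text{for all }x,y\in E .
$$
*Then $f$ has a convex extension to $\mathcal H$ whose gradient is $M$-Lipschitz and equals $g$ on $E$.*

**Lemma A.2** (Kakutani–Fan–Glicksberg [8]). *Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every map $K\rightrightarrows K$ with closed graph and nonempty convex values has a fixed point.*

**Lemma A.3** (Convergence theorem [3, Chapter 1, Section 4]). *Let $\Theta$ be an upper semicontinuous map from a Hilbert space to the compact convex subsets of $\mathbb R^q$. Let $\Omega$ be a finite union of bounded intervals. Suppose that $x_n\to x$ uniformly on $\Omega$, that $\theta_n\rightharpoonup\theta$ in $L^2(\Omega;\mathbb R^q)$, and that $\theta_n(t)\in\Theta(x_n(t))$ a.e. Then $\theta(t)\in\Theta(x(t))$ a.e.*
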